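\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}

\title{Overparameterized Deep Residual Networks Overfit\\ Noiseless Data When Training Is Not Stopped}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalization bounds for overparameterized deep networks near random initialization hold for a limited training time. For linear predictors on separable data no such limit is needed. We study deep ReLU networks, with and without skip connections, along the whole gradient flow trajectory. We show that (i) there are noiseless distributions with constant margin on which the test error first becomes nearly zero, from a sample whose size does not depend on the dimension, and later becomes nearly one. Eventually the network is correct on its training points and wrong on every other point of the support. This happens at every depth and every sufficiently large width, without regularization. We also show that (ii) the dimension is responsible. In fixed dimension, the test error is $O(1/n)$ at all late times, uniformly in the width. This holds for two trained layers, and for any number of trained layers with geometrically spaced learning rates. Both results come from a margin monotonicity inequality in which the size of the random initialization is measured by the rank of the gradient instead of the width.
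\end{abstract}

\section{Introduction}
A network with more parameters than training examples can fit its sample in many ways, and most of them predict badly. An account of generalization must therefore say which fit the training algorithm selects. \citet{frei2019} gave such an account for deep residual networks. If the data can be separated with a margin by an infinitely wide layer of random features, then gradient descent fits them without leaving a small neighborhood of its initialization, and every network in that neighborhood has a small generalization gap. The number of samples required does not grow with the dimension, and grows at most logarithmically with the depth.

The guarantee includes an upper bound on the number of iterations. Later and sharper results for deep networks also tie the horizon to the width \citep{chen2021,li2025,zhou2026}. The reason is that the cross-entropy loss has no minimizer on separable data. If training continues, the weights leave every neighborhood of their initialization, and the argument stops applying.

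One might expect this to be a defect of the argument alone. The labels are clean, so there is no noise to fit. Linear predictors trained by gradient methods on separable data never overfit \citep{shamir2021}. In homogeneous networks, late training increases a normalized margin \citep{lyuli2020}. But for a network with two or more hidden layers, the lower bound on the margin obtained in this way tends to zero with the width, so it says nothing in the overparameterized regime. We ask whether a deep network that has learned its task keeps what it has learned. The answer depends on the dimension.

\subsection{Our Contributions}
We use the loss, the initialization and the separability assumption of \citet{frei2019}. We consider plain networks and residual networks with the ReLU placed after or before the addition.
\begin{enumerate}
\item For plain and post-addition residual networks of any depth, we bound the ratio of the margin to the Lipschitz constant from below at all late times. The bound does not depend on the width or the dimension (Theorem \ref{thm:margin}).
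\item For the same networks, we give a noiseless distribution in dimension $d$ with constant margin on which the test error falls to $O(1/d)$ and then rises to $1-\eps$ forever. Reaching error $\eps$ takes $O(1/\eps)$ samples with early stopping and $\Omega(d)$ samples without it. For the pre-addition network of \citet{frei2019} with a small residual scale, we prove the same rise on a stretch of the trajectory whose length grows with the depth (Theorem \ref{thm:overfit}). Gradient descent with a small step size shows the same fall and rise (Corollary \ref{cor:gd}).
\item In fixed dimension, we prove a test error of $O(1/n)$ simultaneously for all late times, with a constant that does not depend on the width (Theorem \ref{thm:never}). When more than two layers are trained, this result requires layerwise learning rates. To our knowledge it is the first such bound for ReLU networks with more than one trained hidden layer and standard initialization.
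\end{enumerate}
The main idea is as follows. Homogeneity bounds the margin by the inner product of a weight matrix with its gradient. The usual next step pays for the Frobenius norm of the matrix, which is of order $\sqrt m$ at width $m$. However, the gradient acts only on the span of the current features, so it suffices to pay for the initial matrix on that span. If the inputs lie in a low-dimensional sphere, the features are close to a subspace whose dimension does not depend on the sample size either.

\subsection{Additional Related Work}
Classification guarantees near initialization were developed by \citet{liliang2018}, \citet{cao2019} and \citet{ji2020polylog}, among others. \citet{li2025} obtain a nearly optimal rate for deep ReLU networks with training time of order $n$. Our treatment of the initial phase (Lemma \ref{lem:start}) follows \citet{cao2019} and \citet{frei2019}: the last hidden features are linearly separable, which gives a lower bound on the gradient of the last layer.

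The smoothed margin that we use, and its monotonicity after normalization by Frobenius norms, are due to \citet{lyuli2020}; see also \citet{ji2020dir}. The conservation of differences of squared layer norms is due to \citet{du2018}. For one hidden layer, \citet{chizat2020} identify the limit at infinite width under convergence assumptions. Closest to our positive result is \citet{telgarsky2023}, who obtains a margin in an early phase and then preserves it by monotonicity, again for one hidden layer. We borrow this two-phase plan. The new difficulty is that deeper networks have square weight matrices whose Frobenius norms diverge with the width.

Closest to our negative result is the ``misgrokking'' of \citet{lyu2024}. They prove that, with large initialization and small weight decay, a kernel predictor is replaced by a margin predictor, and they show for diagonal linear networks that test accuracy can drop as a result. Our theorem concerns deep ReLU networks with standard initialization and no weight decay, and it determines the eventual prediction at every point of the support. \citet{petrini2022} argue that learning sparse features can give worse rates than lazy training. \citet{melamed2023} use the fact that first-layer weights do not move orthogonally to the data, as we do, to construct adversarial examples.

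\section{Network Architecture and Optimization Problem}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma(u)=\max(u,0)$. Let $L\ge1$ and let $m$ be even. The weights are $W=(W_1,\dots,W_{L+1})$, where $W_1\in\R^{d\times m}$ and the other matrices are $m\times m$. With $h_0=x$, set
\[
h_1=\sigma(W_1^\top x),\qquad h_{L+1}=\sigma(W_{L+1}^\top h_L),\qquad f_W(x)=v^\top h_{L+1},\qquad \bar f_W=f_W/\sqrt m .
\]
The vector $v\in\{\pm1\}^m$ is fixed and has equally many entries of each sign. Put $M_1=W_1^\top$ and $M_{L+1}=W_{L+1}^\top$. The layers $2\le l\le L$ take one of three forms:
\begin{align*}
&\text{plain:} & h_l&=\sigma(M_lh_{l-1}), & M_l&=W_l^\top,\\
&\text{post-addition residual:} & h_l&=\sigma(M_lh_{l-1}), & M_l&=I+\theta W_l^\top,\\
&\text{pre-addition residual:} & h_l&=h_{l-1}+\sigma(M_lh_{l-1}), & M_l&=\theta W_l^\top .
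\end{align*}
The second has the ordering of \citet{he2016}, and the third is the network of \citet{frei2019}. We call a layer \emph{homogeneous} if it has the form $h_l=\sigma(M_lh_{l-1})$. Layers $1$ and $L+1$ are always homogeneous. Let $(\theta_l,b_l)=(\theta,1+4\theta)$ for residual layers and $(\theta_l,b_l)=(1,4)$ for the others. The letters $C,c$ denote positive constants that may change from line to line. They are absolute for residual networks and may depend on $L$ for plain ones.

Given an i.i.d.\ sample $(x_i,y_i)_{i=1}^n$ from $\calD$, with $y_i\in\{\pm1\}$, write $h_{l,i}$ for $h_l$ at input $x_i$. With $\ell(z)=\log(1+e^{-z})$, define
\[
L_S(W)=\frac1n\sum_i\ell(y_if_W(x_i)),\quad
\calE_S(W)=-\frac1n\sum_i\ell'(y_if_W(x_i)),\quad
\err(W)=\mathbb P_{\calD}(yf_W(x)\le0).
\]

Let $\calG_W(x)$ be the convex hull of the gradients of $f_W(x)$ that backpropagation returns when each unit may assign to $\sigma'(0)$ any value in $[0,1]$. A \emph{gradient flow} is a locally absolutely continuous curve such that, for almost every $t$,
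\begin{equation}\label{eq:flow}
\dot W_l=-\frac{\eta_l}{n}\sum_i\ell'(y_if_W(x_i))\,y_i\,g_{l,i}
\quad\text{for some }(g_{l,i})_l\in\calG_W(x_i).
\end{equation}
The learning rates satisfy $\eta_1=\eta_{L+1}=1$ and $0\le\eta_l\le1$. They all equal one unless stated otherwise. Our results hold for every solution of \eqref{eq:flow}, and hence for every Clarke subgradient flow.

An absolutely continuous function has derivative zero almost everywhere on its zero set. Applying this to each preactivation shows that, for almost every $t$, we have $\frac{d}{dt}f_W(x_i)=\ip g{\dot W}$ for all $g\in\calG_W(x_i)$ \citep[cf.][]{bolte2021}. Hence $\frac d{dt}L_S\le-\|\dot W\|_F^2$ and $\|W(t)-W(0)\|_F^2\le tL_S(W(0))$. The right side of \eqref{eq:flow} is upper semicontinuous with compact convex values. Solutions therefore exist \citep[\S7]{filippov1988}, and by the last bound they extend to all $t\ge0$.

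We measure progress by the lengths
\[
s_l(t)=\int_0^t\|\dot M_l\|_F,\qquad\text{and we put}\qquad \lambda_l=b_l+s_l .
\]
If $\|W_l(0)\|\le4$ for all $l$, then $\|M_l(0)\|\le b_l$ and layer $l$ is $\lambda_l$-Lipschitz. In that case every element of $\calG_W(x_i)$ has the form
\begin{equation}\label{eq:grad}
g_{l,i}^\top=\sqrt m\,\theta_l\,\zeta_{l,i}h_{l-1,i}^\top,\qquad
\|\zeta_{l,i}\|\le\prod_{k>l}\lambda_k,\qquad
\ip{\zeta_{l,i}}{M_lh_{l-1,i}}=\bar f_W(x_i)\ \text{ for homogeneous }l .
\end{equation}
To see this, let $D_k$ be the diagonal matrix of chosen derivatives in layer $k$. Then $h_k=J_kh_{k-1}$ with $J_k=D_kM_k$ or $J_k=I+D_kM_k$, and $\zeta_l=D_lJ_{l+1}^\top\cdots J_{L+1}^\top v/\sqrt m$. All three properties are preserved by convex combinations.

\section{Main Theory}
Our assumption on the data is that of \citet{cao2019} and \citet{frei2019}.

\begin{assumption}[Separability]\label{as:data}
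The inputs lie on $S^{d-1}$, with $d\ge2$. There are $\gamma>0$ and $a:\R^d\to[-1,1]$ such that $f^*(x)=\E_{u\sim N(0,I)}[a(u)\sigma(u^\top x)]$ satisfies $yf^*(x)\ge\gamma$ on the support of $\calD$.
\end{assumption}
In particular the labels are noiseless. Since $f^*$ is $1$-Lipschitz, points with opposite labels are at distance at least $2\gamma$.

\begin{assumption}[Initialization and width]\label{as:init}
The entries of $W(0)$ are independent $N(0,2/m)$. The residual scale satisfies $0<\theta\le c\gamma/L$. For the failure probability $\delta\in(0,1/2)$, the width satisfies $m\ge C\gamma^{-4}(d+n^2)\log(nL/\delta)$.
\end{assumption}
There is no upper bound on $m$. Throughout, $t_0$ is the time at which the curve $W(\cdot)$ has traveled length $\tau=c\gamma$. Lemma \ref{lem:start} shows that $t_0$ is finite and that the training error is zero from then on. Our first theorem describes the rest of the trajectory.

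\begin{theorem}\label{thm:margin}
Consider a plain or post-addition network under Assumptions \ref{as:data} and \ref{as:init}. Let $\rho=c\gamma^2(5\sqrt n)^{-(L+1)}$, and let $P$ be the orthogonal projection onto the span of the training inputs. With probability at least $1-\delta$, every gradient flow satisfies the following.
\begin{enumerate}[(i)]
\item For all $t\ge t_0$, $\ \min_iy_i\bar f_{W(t)}(x_i)\ge\rho\prod_l\lambda_l\ge\rho\operatorname{Lip}(\bar f_{W(t)})$.
\item $\|W_1(t)\|_F\to\infty$.
\item If $x\in S^{d-1}$ and $\|Px-\beta x_i\|<\beta\rho$ for some $i$ and some $\beta>0$, then $y_if_{W(t)}(x)>0$ for all large $t$.
\end{enumerate}
\end{theorem}

Normalizing by Frobenius norms would give a factor of order $d^{-1/2}m^{-L/2}$ in place of $n^{-(L+1)/2}$. Part (iii) says that the network eventually classifies such an $x$ by its projection, however large the discarded component is.

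We now define a distribution on which that component matters. Let $d$ be even. Split an orthonormal basis of $\R^d$ into $e_+$, $e_-$ and two families $(e_j)_{j\in J_+}$ and $(e_j)_{j\in J_-}$ of equal size. The distribution $\calD_{d,\eps}$ gives mass $\eps/4$ to each of the two \emph{prototypes} $(e_+,+1)$ and $(e_-,-1)$. It spreads the remaining mass uniformly over the \emph{bulk points}
\[
\Big(\tfrac12e_++\tfrac{\sqrt3}2e_j,\,-1\Big),\ j\in J_+,\qquad\qquad
\Big(\tfrac12e_-+\tfrac{\sqrt3}2e_j,\,+1\Big),\ j\in J_- .
\]
Thus the label is one bit, reversed whenever any rare feature is present.

\begin{theorem}\label{thm:overfit}
All the distributions $\calD_{d,\eps}$ satisfy Assumption \ref{as:data} with the same absolute constant $\gamma$. Fix $B\ge1$, and allow the constants $C$ here and in Assumption \ref{as:init} to depend on $B$. Let $\eps\in(0,1/2)$, $n\ge C\eps^{-1}\log(1/\delta)$ and $d\ge2+2n/\eps$. Under Assumption \ref{as:init}, with probability at least $1-\delta$, every gradient flow has zero training error for $t\ge t_0$ and satisfies the following.
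\begin{enumerate}[(i)]
\item In all three architectures, $\err(W(t))\le C/d$ at every $t\ge t_0$ with $\|W(t)-W(0)\|_F\le B$. This includes $t=t_0$.
\item In plain and post-addition networks, $s_1(t)\to\infty$. Once $s_1(t)\ge C(5\sqrt n)^{L+1}$, every point of the support outside the training set has $yf_{W(t)}(x)<0$, and $\err(W(t))\ge1-\eps$.
\item In pre-addition networks with $\theta\sqrt L\le n^{-3/2}/C$, the length $s_1(t)$ passes through the nonempty interval $[C'n,\ c/(\theta\sqrt{nL})]$, where $C'$ is absolute. While it is in this interval, every point of the support outside the training set has $yf_{W(t)}(x)<0$, and $\err(W(t))\ge1-\eps$.
\end{enumerate}
\end{theorem}

Since $B$ is arbitrary, part (i) extends beyond the regime in which the network is close to its linearization. None of the thresholds depends on $m$. The condition in (iii) holds for $\theta=c/L$ when $L\ge Cn^3$, and it holds at every depth when $\theta L$ is small enough. We state the thresholds in terms of length, which is the natural clock for normalized gradient methods. On the clock of \eqref{eq:flow} they are reached very late, because the loss at $t_0$ is already exponentially small in $\sqrt m$.

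Exact orthogonality is not needed for the eventual failure in (ii). Replace $e_j$ by a uniformly random unit vector $z$ orthogonal to $e_\pm$. The margin $\gamma$ is unchanged, and a test point has $\E\|Pz\|^2\le n/(d-2)$. If $d\ge2+6n/(\eps\rho^2)$, then $\|Pz\|^2<\rho^2/3$ with probability at least $1-\eps/2$. Theorem \ref{thm:margin}(iii) with $\beta=1/2$ then gives $\liminf_t\err(W(t))\ge1-\eps$.

\begin{corollary}\label{cor:gd}
In the setting of Theorem \ref{thm:overfit}(ii) or (iii), the following holds with probability at least $1-\delta$. For every sufficiently small constant step size, gradient descent on $L_S$ has an iterate with test error at most $C/d$ and a later iterate with test error at least $1-\eps$. Both have zero training error.
\end{corollary}

In particular, no dimension-free guarantee like that of \citet{frei2019} can hold at all late iterates. The next theorem shows that a dimension-dependent guarantee can hold along the whole flow.

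\begin{theorem}\label{thm:never}
Let Assumptions \ref{as:data} and \ref{as:init} hold, and suppose that one of the following applies.
\begin{enumerate}[(a)]
\item The architecture is any of the three, and $\eta_l=0$ for $2\le l\le L$.
\item The network is plain or post-addition, and $\eta_l=\kappa^{L+1-l}$ for $2\le l\le L$, where $0<\kappa\le\kappa_0(d,\gamma,L)$.
\end{enumerate}
There is a number $\Lambda_*=\Lambda_*(d,\gamma,L)$, independent of $m$ and $n$, such that with probability at least $1-\delta$ every gradient flow satisfies, for all $t\ge t_0$,
\[
\operatorname{Lip}(f_{W(t)})\le\Lambda_*\min_iy_if_{W(t)}(x_i),\qquad
\err(W(t))\le\frac{(9\Lambda_*)^d+\log(2/\delta)}{n}.
\]
In case (a) we may take $\Lambda_*=(C\sqrt d/\gamma^2)^{d/2+1}$.
\end{theorem}

For $L=1$, case (a) is ordinary gradient flow on a network with two hidden layers. For residual networks, the bound in case (a) does not depend on the depth.

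\section{Proof Sketch of the Main Theory}
We state four lemmas, proved in Appendix \ref{app:lemmas}, and then explain how they fit together. Define the smoothed margin and the averaged gradients
\[
q=\frac{\ell^{-1}(nL_S(W))}{\sqrt m},\qquad
G_l=\sum_ip_iy_i\zeta_{l,i}h_{l-1,i}^\top,\qquad
p_i=\frac{-\ell'(y_if_W(x_i))}{n\calE_S(W)} .
\]
The $p_i$ are probability weights, and $q\le\min_iy_i\bar f_W(x_i)$. With $\nu=\sqrt m\,\calE_S(W)>0$, the flow reads
\begin{equation}\label{eq:Mflow}
\dot W_l^\top=\nu\eta_l\theta_lG_l,\qquad \dot M_l=\nu\eta_l\theta_l^2G_l .
\end{equation}
The first three lemmas hold for all admissible learning rates. The first two are deterministic and assume only that $\|W_l(0)\|\le4$ for all $l$.

\begin{lemma}[Margin growth]\label{lem:growth}
For almost every $t$, $\ \dot q\ge\sum_l\|G_l\|_F\,\dot s_l\ge\|G_{L+1}\|_F\|\dot W\|_F$. In particular $q$ is nondecreasing.
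\end{lemma}

The next lemma is a gradient lower bound that holds at any distance from initialization.

\begin{lemma}[Gradient lower bound]\label{lem:euler}
Let layer $l$ be homogeneous. Suppose that at time $t$ all the features $h_{l-1,i}$ lie within distance $\xi$ of a subspace of dimension at most $r$. Then
\[
q\le(b_l\sqrt r+s_l)\|G_l\|_F+b_l\,\xi\prod_{k>l}\lambda_k .
\]
\end{lemma}

The subspace may change with time, which is what lets us follow features that are being learned. The bound is useful once $q$ is positive, and the initial phase provides this.

\begin{lemma}[Initial phase]\label{lem:start}
Under Assumptions \ref{as:data} and \ref{as:init}, with probability at least $1-\delta/4$, we have $\|W_l(0)\|\le4$ for all $l$, and every gradient flow has $t_0<\infty$ and $q(t_0)\ge\gamma_0:=c\gamma^2$. Moreover $s_l(t_0)\le1/2$ for all $l$, and in residual networks $\sum_{l=2}^Ls_l(t_0)\le1/2$.
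\end{lemma}

The last lemma concerns $\calD_{d,\eps}$. Put $u_j=W_1(0)^\top e_j$. For $u\in\R^m$, let $\Phi_W^\pm(u)$ be the value of $\bar f_W$ when the first preactivation is set to $(W_1^\top e_\pm+\sqrt3u)/2$.

\begin{lemma}[Most bulk points look alike]\label{lem:alike}
In the setting of Theorem \ref{thm:overfit}, with probability at least $1-\delta/4$, the following holds for both signs and all $W$ with $\|W-W(0)\|_F\le B$. The function $\Phi_W^\pm$ is $C$-Lipschitz, and all but $C$ of the numbers $\Phi_W^\pm(u_j)$, $j\in J_\pm$, lie in one interval of length $\gamma_0/2$.
\end{lemma}

\begin{proof}[Sketch for Theorem \ref{thm:margin}]
The training features span at most $n$ dimensions. Lemmas \ref{lem:growth} and \ref{lem:euler} then show that $q/\prod_l(b_l\sqrt n+s_l)$ never decreases. The first layer grows without bound on the span of the training inputs and never moves on its orthogonal complement, so the complement eventually becomes negligible.
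\end{proof}

\begin{proof}[Sketch for Theorem \ref{thm:overfit}]
At bounded distance from initialization, most rare features in the sample still have almost their initial weights. By Lemma \ref{lem:alike}, the network treats them as it treats the unseen ones, so it generalizes. Later the weights of the unseen features are negligible. An unseen bulk point then looks like its prototype, which has the opposite label.
\end{proof}

\begin{proof}[Sketch for Theorem \ref{thm:never}]
Apply Lemma \ref{lem:euler} to the span of the features of a net of the sphere. The approximation error multiplies only the initial matrix, so its total effect along the trajectory is finite. With several square layers, the growth of one layer enlarges the error in another. Spaced learning rates ensure that a layer has far outgrown its initial matrix before a slower layer can do this.
\end{proof}

\section{Conclusions}
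On clean data with a constant margin, an overparameterized deep network can learn the correct rule and then lose it under further training. In fixed dimension, and in the settings of Theorem \ref{thm:never}, a sample size independent of the width rules this out forever.

Several questions remain open. For pre-addition blocks we prove failure on a stretch of the trajectory, not in the limit. With three or more trained layers, the positive result does not cover equal learning rates. For two trained layers, the sample size needed at convergence lies between $\Omega(d)$ and $d^{O(d^2)}$. Finally, our networks have no biases, as in \citet{frei2019}, and our example uses this.

\appendix
\section{Proofs of Main Theorems and Corollaries}
We work on the event of Lemma \ref{lem:start}, so that $q\ge\gamma_0$ for $t\ge t_0$.

\subsection{Proof of Theorem \ref{thm:margin}}
We first record three facts that hold in all three architectures.

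\emph{Monotonicity.} Let $I$ be the set of homogeneous layers and put $N_l=b_l\sqrt n+s_l\ge\lambda_l$. Lemma \ref{lem:euler} with $r=n$ and $\xi=0$ gives $\|G_l\|_F\ge q/N_l$ for $l\in I$. By Lemma \ref{lem:growth}, $\frac d{dt}\log q\ge\sum_{l\in I}\frac d{dt}\log N_l$. Since $N_l(t_0)\le5\sqrt n$,
\begin{equation}\label{eq:mono}
q\ge\gamma_0\prod_{l\in I}\frac{N_l}{5\sqrt n}\qquad(t\ge t_0).
\end{equation}

\emph{Unboundedness.} By \eqref{eq:grad} and \eqref{eq:Mflow}, for $l\in I$,
\begin{equation}\label{eq:balance}
\frac1{2\theta_l^2}\frac d{dt}\|M_l\|_F^2=\nu\sum_ip_iy_i\bar f_W(x_i)\ge\nu\gamma_0\qquad(t\ge t_0).
\end{equation}
The middle expression does not depend on $l$. Thus if $W_1$ is bounded, so is every homogeneous layer. The whole trajectory cannot be bounded: $\nu$ would then be bounded away from zero, and \eqref{eq:balance} would force $\|W_1\|_F\to\infty$.

\emph{Projection.} By \eqref{eq:Mflow}, the matrix $M_1(t)-M_1(0)$ vanishes on vectors orthogonal to the training inputs. Hence
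\[
M_1x=\beta M_1x_i+M_1(Px-\beta x_i)+M_1(0)(x-Px).
\]
The map from the first preactivation to $\bar f_W$ is positively homogeneous and $\prod_{l\ge2}\lambda_l$-Lipschitz. Therefore
\begin{equation}\label{eq:proj}
y_i\bar f_W(x)\ge\beta q-\big(\lambda_1\|Px-\beta x_i\|+4\big)\prod_{l\ge2}\lambda_l .
\end{equation}

Now suppose that all layers are homogeneous. Part (i) follows from \eqref{eq:mono}. By \eqref{eq:balance} and the remarks after it, $\|W_1\|_F$ is increasing and unbounded after $t_0$, which is (ii). In particular $\lambda_1\to\infty$. By (i), the right side of \eqref{eq:proj} is at least $(\beta\rho-\|Px-\beta x_i\|-4/\lambda_1)\prod_l\lambda_l$, which is eventually positive. This is (iii). \qed

\subsection{Proof of Theorem \ref{thm:overfit}}
\emph{Separability.} For $s\in\{0,\frac12,1\}$ let $\psi_s(w)=\E\,\sigma(sw+\sqrt{1-s^2}\,Z)$, where $Z\sim N(0,1)$. The function $\psi_0$ is a nonzero constant, $\psi_{1/2}$ is smooth and nonconstant, and $\psi_1=\sigma$ has a kink. They are linearly independent, so the linear map $a_0\mapsto(\E[a_0(Z)\psi_s(Z)])_s$ from bounded functions to $\R^3$ is onto. Choose $a_0$ with $|a_0|\le1/2$ whose image is $(0,-\gamma,\gamma)$ for some $\gamma>0$. Then $a(u)=a_0(u^\top e_+)-a_0(u^\top e_-)$ gives $yf^*(x)=\gamma$ on the whole support. Neither $a_0$ nor $\gamma$ depends on $d$ or $\eps$.

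\emph{The sample.} Both prototypes occur in the sample except with probability $2e^{-n\eps/4}$. We have $n\le\eps|J_\pm|\le|J_\pm|/2$. So each draw yields a new index of $J_+$ with conditional probability at least $\frac34\cdot\frac12\cdot\frac12$, and likewise for $J_-$. Except with probability $2e^{-cn}$, at least $n/8$ indices of each family are seen. We assume these events and that of Lemma \ref{lem:alike}. The unseen bulk points have total mass at least $(1-\eps/2)(1-n/(d-2))\ge1-\eps$.

\emph{Part (i).} Fix a sign, let $y$ be the label of the corresponding bulk points, and write $\Phi=\Phi^\pm_{W(t)}$. At the bulk point with index $j$ we have $\bar f_W=\Phi(W_1^\top e_j)$. Since $\sum_j\|W_1^\top e_j-u_j\|^2\le B^2$ and $\Phi$ is $C$-Lipschitz, all but $C$ indices satisfy $|\Phi(W_1^\top e_j)-\Phi(u_j)|\le\gamma_0/4$. As $n$ is large, some seen index $j_*$ satisfies this inequality and is not exceptional in Lemma \ref{lem:alike}. Its training margin is at least $\gamma_0$, so $y\Phi(u_{j_*})\ge3\gamma_0/4$. Hence $y\Phi(u_j)\ge\gamma_0/4$ for every non-exceptional $j$. For unseen $j$ we have $W_1^\top e_j=u_j$. Thus all but $C$ points of the support have $yf_W(x)>0$, and each of the remaining ones is a bulk point, of mass at most $1/(d-2)$.

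\emph{Part (ii).} An unseen bulk point $x$ has $Px=e_\pm/2$, and $e_\pm$ is a training point with the opposite label. By \eqref{eq:proj} with $\beta=1/2$, every such point has $yf_W(x)<0$ whenever
\begin{equation}\label{eq:flip}
q>8\prod_{l\ge2}\lambda_l .
\end{equation}
By Theorem \ref{thm:margin}(i), this holds as soon as $s_1\ge8/\rho$. Theorem \ref{thm:margin}(ii) gives $s_1\to\infty$.

\emph{Part (iii).} Here $I=\{1,L+1\}$, and \eqref{eq:mono} reads $q\ge\gamma_0N_1N_{L+1}/(25n)$. Let $R=\sum_{l=2}^Ls_l$. As long as $R\le1$, we have $\prod_{l=2}^L\lambda_l\le e^{4\theta L+R}\le e^5$. For $2\le l\le L$, \eqref{eq:grad} then gives
\[
\|G_l\|_F\le e^5\lambda_1\lambda_{L+1}\le C_1nq\le C_1nN_1\|G_1\|_F,
\]
with $C_1$ absolute. By \eqref{eq:Mflow}, $\dot R\le C_1\theta^2Ln\,N_1\dot N_1$, and so
\[
R\le\tfrac12+\tfrac12C_1\theta^2Ln\,N_1^2 .
\]
Put $\bar s=c/(\theta\sqrt{nL})$. The hypothesis on $\theta$ gives $\bar s\ge C'n\ge4\sqrt n$, so $N_1\le2\bar s$ while $s_1\le\bar s$. For small $c$, the last display shows that $R$ cannot reach $1$ while $s_1\le\bar s$. During this period \eqref{eq:flip} holds once $s_1\ge C'n$, where $C'=200e^5/\gamma_0$. Finally, suppose that $s_1\le\bar s$ for all time. Then $W_1$ and the residual layers are bounded, and so is $W_{L+1}$ by \eqref{eq:balance}. This contradicts the unboundedness of the trajectory. \qed

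\subsection{Proof of Corollary \ref{cor:gd}}
Fix a sample and an initialization for which Theorem \ref{thm:overfit} holds, and suppose that the claim fails along a sequence of step sizes tending to zero. The linearly interpolated iterates are Euler polygons for \eqref{eq:flow}. For an upper semicontinuous inclusion with compact convex values, Euler polygons that stay in a bounded set have a uniformly convergent subsequence on each bounded interval, and the limit is a solution \citep[\S7]{filippov1988}. On $[0,T]$, apply this to the polygons stopped at distance $1+\sqrt{TL_S(W(0))}$ from $W(0)$. No solution gets that far, so for small steps the stopping does not occur. A diagonal argument gives a subsequence that converges locally uniformly on $[0,\infty)$ to a gradient flow.

The proof of Theorem \ref{thm:overfit} gives the two conclusions for this flow, at $t_0$ and at a later time, through strict inequalities for $yf_W(x)$ at finitely many points. These inequalities also hold at nearby iterates, a contradiction. \qed

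\subsection{Proof of Theorem \ref{thm:never}}
Let $I$ now be the set of trained layers. All of them are homogeneous. Put $H=|I|$, $I'=I\setminus\{1\}$ and $K=\prod_{l\notin I}b_l$. Set $r_1=d$. For $l\in I'$, in decreasing order of $l$, define
\[
A_l=\frac{3K\,10^H\sqrt d}{\gamma_0}\prod_{k\in I',\,k>l}\sqrt{r_k},\qquad
\xi_l=\frac1{2HA_l},\qquad r_l=(3/\xi_l)^d .
\]
Then set
\[
\Lambda_*=\frac{3K\,5^H}{\gamma_0}\prod_{l\in I}\sqrt{r_l},\qquad \kappa_0=\frac1{128H^2\Lambda_*^3}.
\]
In case (a), $H=2$ and $K\le C$, so $\Lambda_*\le(C\sqrt d/\gamma^2)^{d/2+1}$. For $t\ge t_0$ define
\[
N_l=b_l\sqrt{r_l}+s_l,\qquad
\Psi=\frac Kq\prod_{l\in I}N_l,\qquad
\Lambda=\frac1q\prod_{l=1}^{L+1}\lambda_l=\Psi\prod_{l\in I}\frac{\lambda_l}{N_l}\le\Psi .
\]
We have $\Psi(t_0)\le\Lambda_*/3$. We will show that $\Psi<\Lambda_*$ for all $t\ge t_0$, which gives the first claim.

\emph{A differential inequality.} Lemma \ref{lem:euler} with $r=d$ and $\xi=0$ gives $\|G_1\|_F\ge q/N_1$. For $l\in I'$, take a $\xi_l$-net of $S^{d-1}$ with at most $r_l$ points. Every $h_{l-1,i}$ is within $\xi_l\prod_{k<l}\lambda_k$ of the span of the current features of the net. Lemma \ref{lem:euler} gives
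\[
\|G_l\|_F\ge\frac q{N_l}(1-E_l),\qquad\text{where}\quad E_l=\frac{b_l\xi_l\Lambda}{\lambda_l}.
\]
With Lemma \ref{lem:growth}, this yields
\begin{equation}\label{eq:psi}
\frac d{dt}\log\Psi\le\sum_{l\in I'}\frac{E_l\,\dot s_l}{N_l}.
\end{equation}
Suppose that $\Psi$ first reaches $\Lambda_*$ at a finite time $T$. Fix $l\in I'$. Let $T_l$ be the first time in $[t_0,T]$ at which $s_k=1$ for some $k\in I'$ with $k<l$, and let $T_l=T$ if there is no such time. In case (a) we always have $T_l=T$.

\emph{Before $T_l$.} For $k\in I'$ with $k<l$ we have $\lambda_k/N_k\le2/\sqrt{r_k}$. Hence $\Lambda/\lambda_l\le A_l\sqrt{r_l}/N_l$, and
\[
E_l\le\frac{b_l\sqrt{r_l}}{2HN_l}\le\frac12,\qquad
\int_{t_0}^{T_l}\frac{E_l\dot s_l}{N_l}\,dt\le\frac1{2H}\int_0^\infty\frac{b_l\sqrt{r_l}\,ds}{(b_l\sqrt{r_l}+s)^2}=\frac1{2H}.
\]

\emph{After $T_l$.} Suppose that $T_l<T$, and let $k\in I'$ with $k<l$ satisfy $s_k(T_l)=1$. On $[t_0,T_l]$ we have $\|G_k\|_F\le\Lambda_*q$ by \eqref{eq:grad}, and $\|G_l\|_F\ge q/(2N_l)$. Also $\eta_k\theta_k^2\le\kappa\,\eta_l\theta_l^2$. So \eqref{eq:Mflow} gives $\dot s_k\le2\kappa\Lambda_*N_l\dot N_l$. Since $s_k(t_0)\le1/2$, it follows that $N_l(T_l)^2\ge1/(2\kappa\Lambda_*)$. On $[T_l,T]$ we have $E_l\le4\Lambda_*/N_l$, and therefore
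\[
\int_{T_l}^T\frac{E_l\dot s_l}{N_l}\,dt\le\frac{4\Lambda_*}{N_l(T_l)}\le4\Lambda_*\sqrt{2\kappa\Lambda_*}\le\frac1{2H}.
\]
Summing over $l$ in \eqref{eq:psi} gives $\Psi(T)\le e\Psi(t_0)<\Lambda_*$, a contradiction.

\emph{Test error.} Partition the sphere, independently of the sample, into $\Gamma\le(9\Lambda_*)^d$ cells of diameter at most $2/(3\Lambda_*)<2\gamma$. Within a cell, all points of the support have the same label. If the cell contains a training point, then by the first claim $f_{W(t)}$ has the sign of that label on the whole cell for all $t\ge t_0$. So the test error is at most the mass of the empty cells. A fixed union of cells of mass greater than $\beta$ is empty with probability at most $e^{-n\beta}$. A union bound over the $2^\Gamma$ unions, with $\beta=(\Gamma+\log(2/\delta))/n$, completes the proof. \qed

\section{Proofs of Key Lemmas}\label{app:lemmas}
We use standard Gaussian estimates \citep{vershynin2018}. Since $m\ge d$, we have $\|W_l(0)\|\le4$ for all $l$ except with probability $(L+1)e^{-m/4}$. On this event, suppose that $W$ and $W'$ are within Frobenius distance $B\ge1$ of $W(0)$. The product of the Lipschitz constants of the layers is at most $(4+B)^{L+1}$ for plain networks. For residual networks it is at most $(4+B)^2e^{4\theta L+\theta\sqrt LB}$. Also $\sum_l\theta_l\le C$. Replacing one layer at a time therefore shows that, for unit inputs,
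\begin{equation}\label{eq:perturb}
\|h_L-h_L'\|+\|W_{L+1}^\top h_L-W_{L+1}'^\top h_L'\|\le C_B\max_l\|W_l-W_l'\| ,
\end{equation}
where $C_B$ depends on $B$, and for plain networks on $L$.

\subsection{Proof of Lemma \ref{lem:growth}: margin growth}
Let $Q=\sqrt m\,q$ and $z_i=y_if_W(x_i)$, so that $\ell(Q)=\sum_i\ell(z_i)$. Differentiating and using the chain rule and \eqref{eq:Mflow} gives
\[
\dot q=\pi\sum_l\ip{G_l}{\dot M_l}=\pi\sum_l\|G_l\|_F\,\dot s_l,\qquad \pi=\frac{\sum_i\ell'(z_i)}{\ell'(Q)} .
\]
We have $-\ell'=1-e^{-\ell}$, and $u\mapsto1-e^{-u}$ is subadditive on $[0,\infty)$. Hence $\pi\ge1$. For the second inequality, put $Z^2=\sum_l\eta_l\theta_l^2\|G_l\|_F^2$. Then $\sum_l\|G_l\|_F\dot s_l=\nu Z^2$. Moreover $\|\dot W\|_F\le\nu Z$ because $\eta_l\le1$, and $Z\ge\|G_{L+1}\|_F$. \qed

\subsection{Proof of Lemma \ref{lem:euler}: gradient lower bound}
Let $\Pi$ be the orthogonal projection onto the subspace. By \eqref{eq:grad},
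\[
q\le\sum_ip_iy_i\bar f_W(x_i)=\ip{G_l}{M_l}
=\ip{G_l}{M_l(0)\Pi+M_l-M_l(0)}+\sum_ip_iy_i\ip{\zeta_{l,i}}{M_l(0)(h_{l-1,i}-\Pi h_{l-1,i})} .
\]
We have $\|M_l(0)\Pi\|_F\le b_l\sqrt r$ and $\|M_l-M_l(0)\|_F\le s_l$. Each inner product in the last sum is at most $b_l\xi\prod_{k>l}\lambda_k$ in absolute value. \qed

\subsection{Proof of Lemma \ref{lem:start}: initial phase}
\emph{The features are separable.} Let $w_j$ be the columns of $W_1(0)$, and let $\alpha_1\in\R^m$ have entries $a(\sqrt{m/2}\,w_j)/\sqrt m$. Then $\|\alpha_1\|\le1$. The quantity $\ip{\alpha_1}{h_{1,i}}$ is an average of $m$ independent sub-Gaussian variables with mean $\sqrt2f^*(x_i)$. So $y_i\ip{\alpha_1}{h_{1,i}}\ge\gamma$ for all $i$, except with probability $2ne^{-cm\gamma^2}$.

In both residual networks $h_{l-1}\ge0$, and hence $\|h_l-h_{l-1}\|\le4\theta\|h_{l-1}\|$. This gives $\|h_L-h_1\|\le4(e^{4\theta L}-1)\le\gamma/2$.

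In a plain network, put $\alpha_l=W_l(0)^\top\alpha_{l-1}$. Given the earlier layers, $\ip{\alpha_l}{h_{l,i}}$ is an average of $m$ independent variables with mean $\ip{\alpha_{l-1}}{h_{l-1,i}}$ and sub-exponential norm $O(\|\alpha_{l-1}\|\|h_{l-1,i}\|)=O(16^L)$. By Bernstein's inequality, all the deviations from these means are at most $\gamma/(2L)$, except with probability $2nLe^{-cm\gamma^2}$. Also $\|\alpha_L\|\le4^L$.

In every case we obtain a unit vector $\alpha$ with $y_i\ip\alpha{h_{L,i}}\ge\gamma_1:=c\gamma$ for all $i$ at initialization.

\emph{The last layer.} Given $h_{L,i}$, the last preactivations are independent $N(0,2\|h_{L,i}\|^2/m)$, and $\gamma_1\le\|h_{L,i}\|\le C$. Each exceeds $\gamma_1/(2\sqrt m)$ with probability more than $1/3$. So for every $i$ at least $m/4$ of them do, except with probability $ne^{-cm}$. The output $f_{W(0)}(x_i)$ has conditional mean zero because $v$ is balanced. It is a $C$-Lipschitz function of standard Gaussians, so $|f_{W(0)}(x_i)|\le C\sqrt{\log(n/\delta)}$ for all $i$, except with probability $\delta/8$. Since $\ell^{-1}(u)\ge-u$,
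\[
q(0)\ge-Cn\sqrt{\log(n/\delta)/m}.
\]
By Assumption \ref{as:init}, the failure probabilities sum to at most $\delta/4$.

\emph{The gradient near initialization.} Choose $\tau=c\gamma\le1/2$ so that the left side of \eqref{eq:perturb}, with $W'=W(0)$, is at most $\gamma_1/6$ whenever $\|W-W(0)\|_F\le\tau$. In this ball $y_i\ip\alpha{h_{L,i}}\ge\gamma_1/2$. For each $i$, at most $m/9$ of the last preactivations move by $\gamma_1/(2\sqrt m)$ or more, so at least $m/8$ remain positive. Thus $\ip{\zeta_{L+1,i}}{v}/\sqrt m\ge1/8$, and
\[
\|G_{L+1}\|_F\ge\Big\langle G_{L+1},\frac{v\alpha^\top}{\sqrt m}\Big\rangle
=\sum_ip_i\,y_i\ip\alpha{h_{L,i}}\frac{\ip{\zeta_{L+1,i}}v}{\sqrt m}\ge\frac{\gamma_1}{16}.
\]
In the ball, $\nu$ is bounded away from zero, and hence so is the speed of the flow. Therefore $t_0<\infty$. Lemma \ref{lem:growth} and the lower bound on $m$ give $q(t_0)\ge q(0)+\gamma_1\tau/16\ge\gamma_1\tau/32=:\gamma_0$. Finally $s_l(t_0)\le\theta_l\tau$, and in residual networks $\sum_{l=2}^Ls_l(t_0)\le\theta\sqrt L\,\tau$ by Cauchy--Schwarz. \qed

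\subsection{Proof of Lemma \ref{lem:alike}: most bulk points look alike}
Constants in this proof may depend on $B$. Fix a sign. Condition on $W_1(0)^\top e_\pm$ and on $W_l(0)$ for $l\ge2$, and assume that their norms are at most $4$. The vectors $u_j$ remain independent $N(0,2I/m)$.

The function $\Phi_W^\pm$ depends on $W$ only through $\omega=(\Delta_1^\top e_\pm,\Delta_2,\dots,\Delta_{L+1})$, where $\Delta_l=W_l-W_l(0)$. We write it as $\Phi_\omega$. Let $\Omega$ be the set of such tuples with total Frobenius norm at most $B$. Give it the metric $D$ equal to the largest Euclidean or spectral norm of the difference of two corresponding components. As in \eqref{eq:perturb}, each $\Phi_\omega$ is $C$-Lipschitz, and
\[
|\Phi_\omega(u)-\Phi_{\omega'}(u)|\le C_0\,D(\omega,\omega')\qquad\text{whenever }\|u\|\le4 .
\]

Let $\xi=\gamma_0/(8C_0)$. We claim that $\Omega$ has a $\xi$-net of size $e^{C_1m}$. From the matrices $\Delta_2,\dots,\Delta_{L+1}$, discard all singular values below $\xi/4$. At most $k=16B^2/\xi^2$ rank-one terms remain, over all layers together. Each is specified by a layer index and two bounded vectors in $\R^m$, so it can be approximated to within $\xi/(4k)$ from a set of size $LC^m$. The first component of $\omega$ needs another $C^m$ choices. This gives a $\xi/2$-cover of size $e^{C(m+\log L)}\le e^{C_1m}$. Moving its centers into $\Omega$ proves the claim.

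For $\omega$ in the net, call $j$ exceptional if $|\Phi_\omega(u_j)-\E\Phi_\omega(u_j)|>\gamma_0/8$. The mean does not depend on $j$. By Gaussian concentration, each $j$ is exceptional with probability at most $e^{-c_1m}$, independently of the others. Since $m\ge C\log d$, the probability that some $\omega$ in the net has at least $k_0$ exceptional indices is at most
\[
e^{C_1m}\,d^{k_0}e^{-c_1mk_0}\le e^{-m}\qquad\text{for }k_0=\lceil2(C_1+1)/c_1\rceil .
\]
Outside this event, and when $\|W_1(0)\|\le4$, approximate any $\omega\in\Omega$ by a point of the net. All but $k_0$ of the values $\Phi_\omega(u_j)$ are then within $\gamma_0/4$ of one number. A union bound over the two signs completes the proof. \qed

\end{document}
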